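# A subexponential iteration bound for the affine scaling algorithm with predetermined stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a single sequence of stepsizes, fixed in advance, makes the long-step primal affine scaling algorithm solve linear programming problems in a subexponential number of iterations. Consider a standard-form problem with $n$ variables, integer data and an optimal solution, and any rational interior starting point. In exact arithmetic, the optimality gap is at most $2^{-3L}$ after $2^{O(n^{2/3}\log n)}L^{O(1)}$ iterations, where $L$ measures the size of the data and of the starting point. Neither nondegeneracy nor centrality is assumed. The sequence comes from a random construction that never sees the problem. It combines very long steps, which confine the iterates to randomly chosen faces, with centering steps, which carry them past degenerate faces. We also show that an iteration bound independent of $L$ must be at least exponential in $n$, even if the predetermined stepsizes may depend on $n$ and $L$.

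*Keywords:* Affine scaling algorithm; Linear programming; Iteration complexity; Stepsize schedules; Degeneracy

## 1. Introduction

The affine scaling (AS) algorithm for linear programming (LP) is due to Dikin [4] and was rediscovered by Barnes [3] and by Vanderbei, Meketon and Freedman [20]. Its only parameter is the stepsize $\lambda_k\in(0,1)$, the fraction of the way to the boundary covered at iteration $k$. It converges to an optimal solution, even on degenerate problems, for $\lambda_k=\frac12$ (Dikin [5]) and for every fixed stepsize up to $\frac23$ (Tsuchiya and Muramatsu [18]). Longer steps can destroy the convergence of the dual estimates [6] and the optimality of the limit [9].

Much less is known about the number of iterations. Megiddo and Shub [11] showed that AS trajectories which start near the boundary can pass close to all vertices of a Klee–Minty cube, and the algorithm has long been believed not to be polynomial. The polynomial AS methods of [12,13] use other search directions and need a well-centered starting point.

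Tsuchiya and Monteiro [17] discovered that the stepsizes alone can change the character of the algorithm. Near a face on which the objective function is constant, a step with $\lambda_k=\frac12$ acts as a Newton centering step for the small variables. By alternating such steps with steps close to 1, they obtained two-step superlinear convergence. Saigal [14] improved the order. These results are asymptotic and do not bound the time needed to get near the optimal face.

In this paper we show that long steps and centering steps can also control that time, and that they can do so without any feedback from the iterates. We construct one sequence $\{\lambda_k\}$ with the following property (Theorem 5.3). For every solvable standard-form LP problem with integer data, and every rational interior starting point, the optimality gap is at most $2^{-3L}$ after

$$2^{O(n^{2/3}\log n)}\,L^{O(1)}$$

iterations. Here $L$ bounds the size of the data and of the starting point. The problem may be primal and dual degenerate, and its feasible region may be unbounded. We know of no earlier subexponential bound for predetermined stepsizes and arbitrary starting points. The theorem counts exact iterations, and some of the stepsizes are extremely close to 1. It concerns the power of Dikin's direction and does not improve the complexity of LP itself.

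Predetermined stepsizes are known to accelerate gradient descent [2], but the mechanism here is different. We use the idea behind the subexponential simplex methods of Kalai [7] and of Matoušek, Sharir and Welzl [10]: after one has optimized over a random facet and moved beyond it, many other facets can never be met again. Those methods inspect the current basis and choose their pivots. A stepsize sequence can do neither. In particular, it cannot break ties or make degenerate pivots.

The paper is organized as follows. Section 2 describes the AS algorithm and extends it to the boundary of the feasible region.

Section 3 constructs a block of stepsizes that carries the iterates past a nonoptimal constant-cost face. Its first phase brings the small variables to a common scale, in a number of steps that is doubly logarithmic in their initial imbalance. Its second phase uses the centering effect of moderate steps.

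Section 4 deals with ties in the ratio test. After a random perturbation of the stepsizes, every near-tie is an exact tie, and exact ties soon become permanent. It follows that a step to the boundary can be replaced by a very long interior step.

Section 5 builds the sequence and proves the main theorem. Section 6 shows that the dependence on $L$ cannot be removed from a subexponential bound, and Section 7 contains some remarks.

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $X=\operatorname{diag}(x)$. For an index set $J$, $x_J$ is the corresponding subvector and $A_J$ the corresponding column submatrix. The *norm* of a polynomial is the sum of the absolute values of its coefficients. Except in Section 6, the constants in $O(\cdot)$ are absolute.

## 2. Affine scaling algorithm

We study the LP problem

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

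where $A$ is $m\times n$. Let $\mathcal P^+$ be its feasible region and $\mathcal P^{++}=\{x\in\mathcal P^+:x>0\}$. We make three assumptions.

**Assumption 1.** $A$, $b$ and $c$ are integral, $\operatorname{Rank}(A)=m$, and $1\le m<n$.

**Assumption 2.** Problem (1) has an optimal solution, and a rational point $x^0\in\mathcal P^{++}$ is given.

**Assumption 3.** $L\ge50n$ is an integer and $\kappa=2^L$. All minors of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$ have absolute value at most $\kappa$. The components of $x^0$ can be written with numerators and a common denominator that are at most $\kappa$.

We call $(A,b,c,x^0)$ an *$(n,L)$-instance*. One can take $L$ to be of the order of the binary encoding length. There are $2^{O(n^2L)}$ such instances. We use $\kappa\ge(10n)^{10}$ freely to absorb powers of $n$.

A *basic value* is a number $c^Tv$, where $v$ is a basic solution of $Ax=b$, feasible or not. By Cramer's rule, basic values have absolute value at most $\kappa$, and distinct ones differ by at least $\kappa^{-2}$. The nonzero components of a basic solution have absolute values in $[\kappa^{-1},\kappa]$. For a nonempty face $F$ of $\mathcal P^+$, the number $\nu(F)=\min_{x\in F}c^Tx$ is a basic value.

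For $x\in\mathcal P^+$, let $F(x)$ be the smallest face containing $x$, and let $\mu(x)$ be the smallest positive component of $x$, with $\mu(0)=\infty$. We call $x$ *stationary* if the objective function is constant on $F(x)$. We call it *solved* if

$$c^Tx\le\nu(F(x))+\kappa^{-3}.$$

For $x\in\mathcal P^{++}$, the dual estimate, the scaled direction and the AS direction are

$$s(x)=c-A^T(AX^2A^T)^{-1}AX^2c,\qquad w(x)=Xs(x),\qquad d(x)=Xw(x).$$

Put $\rho(x)=\|w(x)\|$ and $\omega(x)=\max_iw_i(x)$.

**Algorithm 1** (AS algorithm). Given $x^0$ and stepsizes $\lambda_k\in(0,1)$, compute for $k=0,1,\dots$

$$x^{k+1}=x^k-\frac{\lambda_k}{\omega(x^k)}\,d(x^k).$$

The next lemma collects the estimates we need. The extension to the boundary goes back to [11], the bound on $s$ to Dikin (see [19]), and part (c) to Tseng and Luo [15].

**Lemma 2.1.** *The function $w$, and hence $d$, $\rho$ and $\omega$, extends continuously to $\mathcal P^+$. For $x,y\in\mathcal P^+$:*

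(a) *$\|w(x)-w(y)\|\le\kappa\|x-y\|$;*

(b) *$w(x)=Xs$ for some $s\in c+\operatorname{Range}(A^T)$ with $\|s\|_\infty\le\kappa$; moreover $Ad(x)=0$ and $c^Td(x)=\rho(x)^2$;*

(c) *$\|d(x)\|_\infty\le\kappa\rho(x)^2$;*

(d) *some basic solution $v$ satisfies $|x_i-v_i|\le nx_i$ for all $i$, and $|c^T(x-v)|\le n^2\rho(x)$;*

(e) *if $x$ is stationary then $w(x)=0$; otherwise $\omega(x)>0$ and $\rho(x)\ge\mu(x)/\kappa^2$.*

**Proof.** Suppose first that $x,y>0$. For $|J|=m+1$, define the integer vector $z^J$ by $f^Tz^J=\det\begin{pmatrix}A_J\\f_J^T\end{pmatrix}$ for all $f$. Write $\pi_J=\prod_{j\in J}x_j^2$. The Schur complement and Cauchy–Binet formulas give

$$d(x)=\frac1{Q(x)}\sum_{|J|=m+1}\pi_J\,(c^Tz^J)\,z^J,\qquad Q(x)=\sum_{|B|=m}\pi_B(\det A_B)^2. \tag{2}$$

For $i\in J$ we have $z_i^J=\pm\det A_{J\setminus\{i\}}$, and the other components vanish. Also $|c^Tz^J|\le\kappa$. Since $|j|\le j^2$ for every integer $j$, (2) gives both $|s_i(x)|=|d_i(x)|/x_i^2\le\kappa$ and $\|d(x)\|_\infty\le\kappa c^Td(x)$. The remaining assertions of (b) follow from the definitions, and then (c) holds.

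Let $s=s(x)$ and $s'=s(y)$. The vector $s-s'$ is orthogonal to $X^2s$ and to $Y^2s'$. Therefore

$$\|Xs-Ys'\|^2=\sum_i(x_i-y_i)^2s_is_i',$$

which proves (a).

For (d), choose a basis $B$ that maximizes $\pi_B(\det A_B)^2$. Let $N$ be its complement and $v$ its basic solution. By Cramer's rule, the entries of $X_B^{-1}A_B^{-1}A_NX_N$ lie in $[-1,1]$. Hence $|x_i-v_i|\le nx_i$, and $|c^T(x-v)|=|s^T(x-v)|\le n\sum_i|w_i|\le n^2\rho$.

By (a), $w$ extends to $\mathcal P^+$. Statements (a)–(d) pass to the limit, along a subsequence where necessary.

If $x$ is stationary, then $\rho^2=c^Td=0$, because $d$ is parallel to $F(x)$. Otherwise there is an integer vector $z$, supported in the support of $x$, with $Az=0$, $\|z\|_\infty\le\kappa$ and $c^Tz\ne0$. Then $1\le|s^Tz|\le\rho\sqrt n\,\kappa/\mu$. Finally, $\omega\le0$ would make $-d$ a feasible ray of decreasing cost. □

For nonstationary $x\in\mathcal P^+$, define the *full step* and the set of *blocking indices* by

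$$\psi(x)=x-d(x)/\omega(x),\qquad \mathcal B(x)=\{i:w_i(x)=\omega(x)\}=\{i:x_i>0=\psi_i(x)\}.$$

For stationary $x$, put $\psi(x)=x$. A step of size $\lambda\in(0,1]$ maps $x$ to $x^+=(1-\lambda)x+\lambda\psi(x)$. If $\lambda<1$, then $F(x^+)=F(x)$, so a solved point remains solved. At a nonstationary point, with $t=\lambda/\omega$,

$$x_i^+=(1-tw_i)x_i\ge(1-\lambda)x_i,\qquad c^Tx-c^Tx^+=t\rho^2\ge\lambda\rho. \tag{3}$$

Let $\mathcal R(x)$ consist of $x$ and all points obtained from it by finitely many steps with sizes in $(0,1]$. By Lemma 2.1(c),

$$\|y-x\|_\infty\le\kappa\,(c^Tx-c^Ty)\qquad\text{for }y\in\mathcal R(x). \tag{4}$$

The initial optimality gap is at most $\kappa^3$. Hence every $x\in\mathcal R(x^0)$ satisfies

$$\|x\|_\infty\le\kappa^5,\qquad \omega(x)\ge\rho(x)^2/\kappa^3. \tag{5}$$

**Lemma 2.2.** *On the points of $\mathcal P^+$ with a given support $J$, we have $w_i=P_i/Q$. Here $Q,P_1,\dots,P_n$ are integer polynomials depending on $J$, $Q$ is positive at these points, and each $P_i$ has degree at most $2n-1$ and norm at most $\kappa^3$.*

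**Proof.** By Lemma 2.1(b), $w_J$ is the orthogonal projection of $X_Jc_J$ onto the null space of $A_JX_J$, and the other components of $w$ vanish. Apply (2) to a maximal independent set of rows of $A_J$. □

## 3. Passing a constant-cost face

A step has *exponent* $a\in\{0,1,2,\dots\}\cup\{\infty\}$ if its size is

$$\lambda=1-2^{-a}U\quad\text{with}\quad U\in[\tfrac12,\tfrac34]. \tag{6}$$

Exponent $0$ gives $\lambda\in[\frac14,\frac12]$, and exponent $\infty$ gives a full step. In this section the multipliers $U$ are arbitrary and may vary from step to step.

For an integer $E\ge20nL$, the *escape block of scale $E$* consists of two phases.

*Phase 1 (balancing).* Let $a$ run downwards through the powers of two, from the least one that is at least $E$ to the least one that is at least $10nL$. For each $a$, take $16n$ steps of exponent $a$.

*Phase 2 (centering).* Take $2(n+1)M$ steps of exponent $0$, where $M=2000n^2L$.

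The block has $O(n\log E+n^3L)$ steps, and its exponents sum to $O(nE)$. It is essential in Section 5 that $E$ enters the number of steps only through its logarithm.

**Theorem 3.1.** *Let $x\in\mathcal P^+$ satisfy $\mu(x)\ge2^{-E}$ and $c^Tx\le\nu+2\kappa^{-3}$, where $\nu$ is a basic value. Then the escape block of scale $E$ takes $x$ to a point that is solved or has objective value less than $\nu$.*

For the rest of this section, suppose that the conclusion fails. Then all iterates are nonstationary and have the same smallest face $F$. The quantity $g=c^Tx-\nu$ is positive at the start of each step and nonnegative after it.

By (3), $\rho\le4g$. The basic solution $v$ of Lemma 2.1(d) therefore satisfies $|c^Tv-\nu|\le(1+4n^2)g<\kappa^{-2}$, so $c^Tv=\nu$. Since $t\rho^2\le g$, every step satisfies

$$\frac g{n^2}\le\rho\le4g,\qquad t\le\frac{n^4}g,\qquad t\rho\le n^2,\qquad g^+\le\Big(1-\frac1{4n^2}\Big)g. \tag{7}$$

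In particular $g\le\kappa^{-3}$ at the end of the block. The last point is not solved, so

$$\nu(F)\le\nu-\kappa^{-2}. \tag{8}$$

We measure the imbalance of an iterate by $\sigma=\log_2(g/\mu)$.

**Lemma 3.2.** *Throughout Phase 2, $\sigma\le40nL$.*

**Proof.** Consider a step of exponent $a$ and a positive component $x_i$. If $x_i\le g/\kappa^2$, then $|tw_i|\le n^4/\kappa\le1/(4n^2)$. By (7), $g^+/x_i^+\le g/x_i$, and also $x_i^+\ge x_i/2$. If $x_i>g/\kappa^2$, then (3) gives $x_i^+\ge2^{-a-3L}g$. Hence

$$\sigma^+\le\max\{\sigma,a+3L\},\qquad\text{and}\qquad\mu^+\ge\mu/2\ \text{ if }\sigma\ge a+3L. \tag{9}$$

We claim that if $\sigma\le4a$ before the $16n$ steps of exponent $a$ in Phase 1, then $\sigma\le2a$ after them. Otherwise (9) shows that $\sigma>2a$ throughout these steps, and that $\mu$ decreases by a factor of at most $2^{16n}$.

Let $g$ and $\mu$ denote the values before these steps. By (4), a component that starts at or above $2\kappa g$ keeps at least half of its value. Any other positive component keeps at least the fraction

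$$\frac{2^{-16n}\mu}{2\kappa g}\ge2^{-4a-16n-L-1}\ge2^{-5a}.$$

Thus the product of the positive components is multiplied by at least $2^{-5an}$.

On the other hand, each step multiplies a blocking component by at most $2^{-a}$, and every component by at most $1+t\rho\le1+n^2$. It therefore multiplies the product by at most $2^{-a}(1+n^2)^n\le2^{-a/2}$. Over $16n$ steps this gives at most $2^{-8an}$, a contradiction.

Initially $\sigma\le E$, so the claim applies to each $a$ in turn. The last $a$ is at most $20nL$, and (9) preserves the resulting bound in Phase 2. □

The rest of the proof is a quantitative version of the local potential function argument of [5,16,18], which uses Karmarkar's potential [8] in the small variables.

**Proof of Theorem 3.1.** Divide the iterates at which the steps of Phase 2 start into $n+1$ consecutive windows of length $2M$. Say that an index $i$ *becomes large* at the first of these iterates with $x_i\ge2\kappa g$. There is a window in which no index becomes large. Let $B$ be the set of indices that became large before this window, and let $N$ be the rest of the support. By (4), (7) and Lemma 3.2, the second half of the window satisfies

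$$x_i\ge\kappa^5g\quad(i\in B),\qquad 2^{-40nL}\le x_i/g\le2\kappa\quad(i\in N). \tag{10}$$

Consider a step between two iterates of this half. Take $s$ and $v$ from Lemma 2.1. For $i\in B$, Lemma 2.1(c) and (7) give

$$|w_i|\le16\kappa g^2/x_i\le g/\kappa^3,\qquad |s_i|\le16\kappa g^2/x_i^2\le\kappa^{-8}.$$

Since $\omega=\lambda/t\ge g/(4n^4)$, the blocking indices lie in $N$. For $i\notin B$ we have $|v_i|\le(n+1)x_i<\kappa^{-1}$, so $v_i=0$. From $g=s^T(x-v)$ and $|x_i-v_i|\le nx_i$ we obtain

$$\sum_{i\in N}w_i\ge(1-\kappa^{-2})g. \tag{11}$$

Let $v^*$ be an optimal vertex of $F$. By (8), $s^T(v^*-v)\le-\kappa^{-2}$. The indices in $B$ contribute at most $2n\kappa^{-7}$ in absolute value, and those outside the support contribute nothing. Hence $s_N^Tv_N^*<0$, so $w_i<0$ for some $i\in N$.

Put $p=|N|$ and $u_i=tw_i$ for $i\in N$. Let $\bar u$ be the mean of these numbers and $V=\sum_{i\in N}(u_i-\bar u)^2$. The largest $u_i$ equals $\lambda\in[\frac14,\frac12]$ and the smallest is negative. Thus $V\ge\frac1{32}$, and (11) gives $0<\bar u\le\frac12$.

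Let $\theta=1-g^+/g=t\rho^2/g<1$. By (11),

$$\theta\ge\frac{\sum_{i\in N}u_i^2}{tg}\ge(1-\kappa^{-2})\Big(\bar u+\frac V{p\bar u}\Big),$$

and so $p(\theta-\bar u)\ge2V-2n\kappa^{-2}$.

The numbers $y_i=(u_i-\bar u)/(1-\bar u)$ sum to zero and are at most $\beta=1-\frac1{2(1-\bar u)}\in[0,\frac12)$. We use the inequality $-\ln(1-y)\le y+y^2/(2(1-\beta))$, valid for $y\le\beta$. The potential $f=\sum_{i\in N}\ln(g/x_i)$ satisfies

$$f^+-f=p\ln\frac{1-\theta}{1-\bar u}-\sum_{i\in N}\ln(1-y_i)\le\frac{-p(\theta-\bar u)+V}{1-\bar u}\le-\frac1{64}.$$

Thus $f$ decreases by at least $(M-1)/64>30n^2L$ in the second half of the window. But (10) confines $f$ to an interval of length less than $30n^2L$. This contradiction proves the theorem. □

## 4. Technical results

We want to reason about full steps, although Algorithm 1 may not take them. A full step can be imitated by a very long step, provided that it leaves no positive component too small. In this section we choose the multipliers in (6) so that this is always the case.

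A *list* is a finite sequence $\mathbf a=(a_0,\dots,a_{K-1})$ of exponents. Its *weight* is

$$W=K+\sum_{a_k<\infty}a_k.$$

There are at most $3^W$ lists of weight $W$. Given multipliers $U_0,U_1,\dots$ and an instance, the *orbit* of the list starts at $x^0$ and uses the stepsizes $\lambda_k=1-2^{-a_k}U_k$. Its last point is the *endpoint* of the list.

For a polynomial $f$ in $n$ variables and $x\in\mathcal P^+$, put

$$f_x(\lambda)=f\big((1-\lambda)x+\lambda\psi(x)\big).$$

Let $D_r=(2n)^r$ and $R=n^2+2n$. Let $\mathcal F_r$ be the set of integer polynomials of degree at most $D_r$ and norm at most $\kappa^{4D_r}$. Then $\log_2|\mathcal F_R|\le2^{n^{O(1)}}L$.

**Lemma 4.1.** *Let the $U_k$ be independent and uniform on $[\frac12,\frac34]$. There is an absolute constant $C_0$ such that, with probability at least $\frac34$, the following holds simultaneously for all $n$ and $L$, all $(n,L)$-instances, and all lists whose last exponent is finite. If the list has weight $W$, and its last step starts at $x$ and has size $\lambda$, then:*

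(a) *$f_x(\lambda)\ne0$ for every polynomial $f$ with rational coefficients and $f_x\not\equiv0$;*

(b) *if $f\in\mathcal F_R$ and $f_x\not\equiv0$, then $\lambda$ has distance at least $2^{-\Gamma(W+L)}$ from every complex root of $f_x$, where $\Gamma=2^{n^{C_0}}$.*

**Proof.** The point $x$ depends only on earlier multipliers. Given these, $\lambda$ is uniform on an interval of length at least $2^{-W-1}$. Statement (a) excludes countably many events of probability zero. For one instance, one list and one $f$, statement (b) fails with probability at most $D_R2^{W+2-\Gamma(W+L)}$. For given $n,L,W$ there are at most $2^{O(n^2L)}3^W|\mathcal F_R|$ such events. If $C_0$ is large, their total probability is at most $2^{-(n+L+W)}$. Now sum over $n$, $L$ and $W$. □

From now on we fix multipliers with these properties, and consider an arbitrary $(n,L)$-instance.

Let $I(x)$ be the ideal of all polynomials with rational coefficients that vanish at $x$. It is prime, and it determines the support of $x$. We call $x$ *settled* if $f_x\equiv0$ for every $f\in I(x)$. Stationary points are settled.

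**Lemma 4.2.**

(a) *If the endpoint $x$ of a list is settled, then appending finite exponents gives a settled endpoint with the same ideal $I(x)$.*

(b) *If the last $n$ exponents of a list are finite, then its endpoint is settled.*

(c) *If $x$ is settled and $w_i(x)=w_j(x)$, then $y_ix_j=y_jx_i$ for all $y\in\mathcal R(x)$.*

(d) *As $x$ ranges over the points of $\mathcal P^+$ with a given ideal $I(x)$, the ideal $I(\psi(x))$ takes at most $n$ values.*

**Proof.** By Lemma 2.2, on points with a given support we can write

$$Q(x)^{\deg f}f(x-td(x))=\sum_j\tilde f_j(x)t^j$$

with polynomials $\tilde f_j$ over $\mathbb Q$. Thus $x$ is settled if and only if all $\tilde f_j$ lie in $I(x)$ whenever $f$ does. This condition depends only on $I(x)$.

For a step of finite exponent in the orbit of a list, Lemma 4.1(a) gives $I(x^+)=\{f:f_x\equiv0\}\subseteq I(x)$. Equality holds exactly when $x$ is settled. This proves (a). If (b) failed, one further step of finite exponent would produce $n+1$ successive strict inclusions of prime ideals. This is impossible in a polynomial ring in $n$ variables over $\mathbb Q$.

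Let $x$ be settled, and let $y\in\mathcal P^+$ be a zero of $I(x)$ with the same support as $x$. The displayed identity shows that $y-td(y)$ is again a zero of $I(x)$. Hence all points reached from $x$ with stepsizes less than 1 are zeros of $I(x)$. Under the hypothesis of (c), $P_i-P_j\in I(x)$, so $w_i=w_j$ at all these points. By (3), they satisfy $y_ix_j=y_jx_i$. A step depends continuously on the point and the stepsize at every nonstationary point, so the identity extends to $\mathcal R(x)$.

Finally, the support determines whether $x$ is stationary. If it is not and $i\in\mathcal B(x)$, then $\psi_l(x)=x_l(P_i-P_l)/P_i$ for all $l$. So $I(x)$ and $i$ determine $I(\psi(x))$, which proves (d). □

For a list of length $K$ and weight $W$, define its *scale*

$$E(\mathbf a)=2^{n^{C_1}}(K+1)(W+L), \tag{12}$$

where $C_1$ is a sufficiently large absolute integer. In particular $E(\mathbf a)\ge20nL$.

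**Lemma 4.3.** *Every point $y$ in the orbit of $\mathbf a$ satisfies $\mu(y)\ge2^{-E(\mathbf a)}$. So does the image of the endpoint under $\psi$.*

**Proof.** Append $\infty$ to the list. Call a step *special* if it is a full step at a nonstationary point, or a step of finite exponent at an unsettled point. There are at most $n$ steps of the first kind, since each shrinks the support. By Lemma 4.2(b), there are at most $n(n+1)$ of the second kind. So at most $R$ steps are special.

Say that $x$ has property $(r,\gamma)$ if every $f\in\mathcal F_r$ satisfies $f(x)=0$ or $|f(x)|\ge2^{-\gamma}$. The point $x^0$ has property $(R,LD_R)$. We show that a step lowers $r$ only if it is special, and then by one, and that it increases $\gamma$ by at most

$$D_R\big(\Gamma(W+L)+2+10nL\big). \tag{13}$$

Since $\mathcal F_0$ contains the coordinate functions, this proves the lemma.

We use an elementary bound. Let $p$ be a univariate polynomial of degree at most $D$, and let $\lambda\in[0,1]$ have distance at least $\epsilon\le1$ from its roots. Each root $\zeta$ satisfies $|\lambda-\zeta|\ge(\epsilon/3)(1+|\zeta|)$. Factoring $p$ shows that

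$$|p(\lambda)|\ge(\epsilon/3)^D\,|p_j|\quad\text{for every coefficient }p_j\text{ of }p. \tag{14}$$

Steps at stationary points change nothing. Consider any other step that is not special, and let $f\in\mathcal F_r$ with $f(x^+)\ne0$. By Lemma 4.2(a), the constant coefficient $f(x)$ of $f_x$ is nonzero. So it has absolute value at least $2^{-\gamma}$, and (14) and Lemma 4.1(b) give the bound (13).

For a special step, take $i\in\mathcal B(x)$ and $f\in\mathcal F_{r-1}$. Since $x_l^+=x_l(P_i-\lambda P_l)/P_i$, we have

$$P_i(x)^{D_{r-1}}f_x(\lambda)=\sum_j\hat f_j(x)\lambda^j.$$

The right side is an integer polynomial of degree at most $2nD_{r-1}=D_r$ in $x$. Its norm is at most $\kappa^{4D_{r-1}}(2\kappa^3)^{D_{r-1}}\le\kappa^{4D_r}$. Hence the $\hat f_j$ and their sum belong to $\mathcal F_r$. Also $0<P_i(x)\le\kappa^{10n}$ by (5).

Suppose that $f(x^+)\ne0$. For a full step, $|\sum_j\hat f_j(x)|\ge2^{-\gamma}$, and the bound (13) follows. Otherwise $|\hat f_j(x)|\ge2^{-\gamma}$ for some $j$, and we apply (14) and Lemma 4.1(b) again. □

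**Lemma 4.4.** *Let $\mathbf a$ be a list of length $K$ that contains $\infty$, and let $y$ be its endpoint. Replace its last $\infty$ by $7(K+1)E(\mathbf a)$, and let $x$ be the new endpoint. Then:*

(a) *$c^Tx\le c^Ty+\kappa^{-4}$;*

(b) *if $y$ is nonstationary, then so is $x$, and $\mathcal B(x)\subseteq\mathcal B(y)$.*

**Proof.** Write $E=E(\mathbf a)$ and $H=7(K+1)E$. The two orbits agree before the altered step. By (5), just after it they differ by at most $2^{E-H}$. If the old orbit is stationary at that point, (a) follows because the objective function never increases, and (b) is vacuous.

Otherwise, every later point $y'$ of the old orbit is nonstationary, since the remaining exponents are finite. Lemma 4.3, Lemma 2.1(e) and (5) give $\omega(y')\ge2^{-3E}$. Let $x'\in\mathcal R(x^0)$ satisfy $\epsilon=\|x'-y'\|\le2^{-6E}$. By Lemma 2.1 and (5),

$$|\omega(x')-\omega(y')|\le\kappa\epsilon,\qquad\omega(x')\ge2^{-3E-1},\qquad\|d(x')-d(y')\|\le2\kappa^6\epsilon.$$

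Moreover $\|d(y')\|/\omega(y')=\|y'-\psi(y')\|\le\kappa^6$. Hence

$$\|\psi(x')-\psi(y')\|\le\epsilon+2^{3E+1}(2\kappa^6+\kappa^7)\epsilon\le2^{4E}\epsilon.$$

The remaining stepsizes are the same in both orbits, so each step multiplies their distance by at most $2^{4E}$. Since $E-H+4KE\le-6E$, induction gives

$$\|x-y\|\le2^{-6E},\qquad\|\psi(x)-\psi(y)\|\le2^{-6E}.$$

This proves (a), and also $\omega(x)\ge2^{-3E-1}$.

Let $i\in\mathcal B(x)$. Then $\psi_i(y)\le2^{-6E}$, so $\psi_i(y)=0$ by Lemma 4.3. Also $y_i>0$, since otherwise $w_i(x)\le\kappa2^{-6E}<\omega(x)$. Thus $i\in\mathcal B(y)$. □

## 5. A subexponential stepsize sequence

We build the sequence by editing a list. For given $n$ and $L$, there are three operations on the current list $\mathbf a$, whose length is $K$.

- OPEN appends $\infty$.
- CLOSE replaces the last $\infty$ by $7(K+1)E(\mathbf a)$.
- ESCAPE appends the exponents of the escape block of scale $E(\mathbf a)$.

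OPEN moves a nonstationary endpoint into a smaller face. The matching CLOSE returns it to the relative interior of the former face and, by Lemma 4.4, keeps almost all the progress made in between. By Lemma 4.3, the hypothesis on $\mu$ in Theorem 3.1 holds at every ESCAPE.

Put $h=\lceil n^{1/3}\rceil$ and $\ell=4h(h+1)$, so that $\ell\le32n^{2/3}$.

**Procedure SELECT**

*Step* 1. Append $n$ zeros.

*Step* 2. Choose $r$ uniformly from $\{0,\dots,\ell n^\ell-1\}$ and perform $r$ rounds. A round consists of $\ell$ OPENs, then $\ell$ CLOSEs, then one ESCAPE.

*Step* 3. Choose $j$ uniformly from $\{0,\dots,\ell-1\}$. Perform $j$ OPENs and then $j$ CLOSEs.

*Step* 4. Perform one OPEN.

**Procedure SOLVE($q$)**

If $q\le0$, do nothing. Otherwise perform the following *trial* $\lceil\log_2(4h+4)\rceil$ times.

*Step* 1. Call SELECT $h$ times.

*Step* 2. Call SOLVE($q-h$).

*Step* 3. Repeat $h$ times: CLOSE, ESCAPE, SOLVE($q-h$).

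All random choices are independent, and neither procedure refers to the instance. The net effect of a trial, and hence of SOLVE, is to append finite exponents.

In the next two lemmas, the instance and the initial list are arbitrary but fixed. Probabilities refer to the choices made by the procedures. We measure progress by the set of variables that can still be driven to zero,

$$S(x)=\{i:x_i>0\text{ and }y_i=0\text{ for some }y\in\mathcal R(x)\}.$$

If $y\in\mathcal R(x)$, then $S(y)\subseteq S(x)$. If $x$ is nonstationary, then $\emptyset\ne\mathcal B(x)\subseteq S(x)$ and $|S(\psi(x))|<|S(x)|$.

**Lemma 5.1.** *Let $x$ be the endpoint before a call of SELECT. Let $x'$ be the endpoint after its Step 3, and let $G=F(\psi(x'))$. With probability at least $1-(h+1)/\ell$, either $x'$ is solved or*

$$|S(y)|\le|S(x)|-h\quad\text{for all }y\in\mathcal R(x')\text{ with }c^Ty<\nu(G). \tag{15}$$

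**Proof.** Let $z^r$ be the endpoint after $r$ rounds. By Lemma 4.2, these points are settled and have the same ideal. Call $z^r$ *bad* if it is not solved and $\psi^\ell(z^r)$ is stationary, where $\psi^\ell$ is the $\ell$th iterate of $\psi$.

Suppose that $z^r$ is bad. The objective function has a constant value $\nu$ on $F(\psi^\ell(z^r))$, and $\nu$ is a basic value. After the CLOSEs of the next round, the objective value is at most $\nu+\ell\kappa^{-4}\le\nu+\kappa^{-3}$. By Theorem 3.1, $z^{r+1}$ is solved or has value less than $\nu$. Consequently different bad points give different faces $F(\psi^\ell(z^r))$. By Lemma 4.2(d), there are at most $n^\ell$ such faces. So Step 2 ends at a bad point with probability at most $1/\ell$.

Suppose that it ends at a point $z$ that is not bad. If $z$ is solved, so is $x'$. Otherwise $z,\psi(z),\dots,\psi^\ell(z)$ are nonstationary, and their blocking sets are pairwise disjoint. Let $x^{(j)}$ be the point that Step 3 produces for the choice $j$, and put

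$$B_j=\mathcal B(x^{(j)}),\qquad G_j=F(\psi(x^{(j)}))=\{y\in F(z):y_{B_j}=0\}.$$

Applying Lemma 4.4(b) $j$ times gives $B_j\subseteq\mathcal B(\psi^j(z))$. Hence $B_0,\dots,B_{\ell-1}$ are disjoint nonempty subsets of $S(z)\subseteq S(x)$.

Since $I(x^{(j)})=I(z)$, Lemma 2.2 shows that $w_i(z)$ is the same for all $i\in B_j$. By Lemma 4.2(c), a point of $\mathcal R(z)$ at which one variable of $B_j$ vanishes must lie in $G_j$. Therefore

$$y\in\mathcal R(z)\ \text{ and }\ c^Ty<\nu(G_j)\quad\Longrightarrow\quad S(y)\cap B_j=\emptyset. \tag{16}$$

Order the indices $j$ by nonincreasing $\nu(G_j)$. With probability at least $1-h/\ell$, the chosen index is not among the first $h$. Then $c^Ty<\nu(G)$ implies $c^Ty<\nu(G_j)$ for each of the first $h$ indices, and (16) gives (15). □

**Lemma 5.2.** *Suppose that the endpoint $x$ is solved or satisfies $|S(x)|\le q$. Then the endpoint after SOLVE($q$) is solved with probability at least $1-1/(4h+4)$.*

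**Proof.** A solved endpoint remains solved when finite exponents are appended. If $S(x)=\emptyset$, then $x$ is stationary and hence solved. This settles the case $q\le0$. We proceed by induction on $q$. It suffices to show that a trial starting with $|S(x)|\le q$ ends at a solved point with probability at least $\frac12$.

Let $G_0=F(x)$. For the $i$th call of SELECT in Step 1, let $x'_i$ and $G_i$ be the point and the face in Lemma 5.1. We exclude two events. The first is that the conclusion of Lemma 5.1 fails for one of these $h$ calls. The second is that one of the $h+1$ calls of SOLVE($q-h$) starts with its hypothesis satisfied and ends at a point that is not solved. Their total probability is at most

$$\frac{h(h+1)}\ell+\frac{h+1}{4h+4}=\frac12.$$

After Step 1, either the endpoint is stationary, or each of the $h$ unclosed full steps has removed an index from $S$. In both cases the hypothesis of the call in Step 2 holds. So Step 2 ends at a solved point whose smallest face is $G_h$.

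Suppose now that the endpoint is solved, that its smallest face is $G_i$ with $i\ge1$, and that the last $\infty$ comes from the $i$th SELECT. The next CLOSE gives an endpoint that is reached from $x'_i$ by steps of finite exponent. Its smallest face is $G_{i-1}$, and its objective value is at most $\nu(G_i)+2\kappa^{-3}$. By Theorem 3.1, the endpoint $y$ after the next ESCAPE is solved or satisfies $c^Ty<\nu(G_i)$.

If $y$ is not solved, then neither is $x'_i$, and (15) gives $|S(y)|\le q-h$. Thus the hypothesis of the next call of SOLVE($q-h$) holds in either case. That call ends at a solved point whose smallest face is $G_{i-1}$. Applying this argument for $i=h,\dots,1$ completes the proof. □

**Construction of the sequence.** Order the pairs $(n,L)$ with $n\ge2$ and $L\ge50n$ by nondecreasing

$$\tau(n,L)=n^{n^{2/3}}L.$$

Start with the empty list. For each pair in turn, call SOLVE($n$) $C_2n^2L$ times with these parameters, where $C_2$ is a sufficiently large absolute integer. This defines an infinite sequence of finite exponents $a_k$. Independently, draw the multipliers as in Lemma 4.1, and set

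$$\lambda_k=1-2^{-a_k}U_k\in[\tfrac14,1).$$

**Theorem 5.3.** *There is an absolute constant $C$ such that, with probability at least $\frac12$, the sequence $\{\lambda_k\}$ has the following property. For all $n$ and $L$, and for every instance satisfying Assumptions 1–3, the iterates of Algorithm 1 satisfy*

$$c^Tx^k-\nu(\mathcal P^+)\le2^{-3L}\qquad\text{for all }k\ge\big(n^{n^{2/3}}L\big)^C.$$

*In particular, there is one fixed sequence of stepsizes with this property.*

**Proof.** Fix multipliers that satisfy Lemma 4.1, and fix an $(n,L)$-instance. The condition $|S(x)|\le n$ always holds. By Lemma 5.2, each call of SOLVE($n$) made for the pair $(n,L)$ ends at a solved point with probability at least $\frac12$, whatever happened before. After such a call the list contains no $\infty$. Its endpoint is then an iterate of Algorithm 1, and its smallest face is $\mathcal P^+$. If it is solved, the gap is at most $2^{-3L}$ from then on.

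The probability that all these calls fail for some $(n,L)$-instance is at most $2^{O(n^2L)}2^{-C_2n^2L}\le2^{-n-L}$. The sum over all pairs is less than $\frac14$. Together with Lemma 4.1, this gives success probability at least $\frac12$.

It remains to bound the length $K$ of the list after the pair $(n,L)$ has been processed. Put $\tau=\tau(n,L)$. Count OPEN, CLOSE, ESCAPE and Step 1 of SELECT as one operation each. A call of SELECT performs $O(\ell^2n^\ell)$ operations. The recursion of SOLVE($n$) has depth $\lceil n/h\rceil$ and branching $n^{O(1)}$. Hence SOLVE($n$) performs

$$n^{O(n/h+\ell)}=n^{O(n^{2/3})}$$

operations. At most $\tau^2$ pairs have been processed, so the total number of operations is $\tau^{O(1)}$.

By (12), each operation multiplies $W+\tau$ by at most $2^{\tau^{O(1)}}(K+1)^2$, where $W$ is the current weight. Therefore every scale $E$ used so far satisfies

$$\log_2E\le\tau^{O(1)}\log_2(K+1).$$

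By the bound on the length of an escape block, each operation appends at most $\tau^{O(1)}\log_2(K+1)$ exponents. It follows that $K\le\tau^{O(1)}\log_2(K+1)$, and hence $K\le\tau^{O(1)}$. □

**Remark.** Distinct basic values differ by at least $2^{-2L}$. Once the bound of Theorem 5.3 holds, every vertex whose objective value is at most $c^Tx^k$ is optimal. The usual purification of $x^k$ therefore gives an exact solution.

## 6. A lower bound for degenerate problems

Suppose that the stepsizes may be tailored to $n$ and $L$. One might hope that sufficiently long steps then give a subexponential bound in $n$ alone. A single degenerate vertex rules this out.

**Theorem 6.1.** *For each $m\ge2$ there is a finite set of instances, with $n=2m+1$ and satisfying Assumptions 1–3 for a common $L$, with the following property. For any $K=2^m-2$ stepsizes in $(0,1)$, the optimality gap after $K$ iterations exceeds 1 on at least one of these instances.*

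**Proof.** In this proof, constants depend only on $m$. Take nonnegative variables $p_j,q_j$ $(1\le j\le m)$ and $r$, subject to $p_j+q_j+r=1$ for each $j$. For $T^*\subseteq\{1,\dots,m\}$, use the objective function

$$r+2\sum_{j\in T^*}p_j+2\sum_{j\notin T^*}q_j,$$

whose minimum is 0. Put $u=1-r$. For any $T\subseteq\{1,\dots,m\}$, let $\xi_j=p_j$ if $j\in T$ and $\xi_j=q_j$ otherwise. In the coordinates $(u,\xi)$, the objective function is

$$1+(2|T\triangle T^*|-1)u+\sum_j\pm2\xi_j. \tag{17}$$

Suppose that $T\ne T^*$ and $u\le\frac12$. Suppose also that, for some $j$, we have $\xi_j\le\epsilon u$ and $\xi_i\le\epsilon\xi_j$ for all $i\ne j$. Here $\epsilon\le\frac14$ is a sufficiently small positive constant. Then (17) exceeds 1.

We determine the effect of a step at such a point. The direction $z$ that increases $u$ by one and fixes $\xi$ gives $1\le c^Tz\le\rho\|X^{-1}z\|=O(\rho/u)$. By (2), the dual estimates are $O(1)$, so the $\xi_i$-component of $d$ is $O(\xi_i^2)$. Now (17) and $c^Td=\rho^2$ show that the $u$-component of $d$ is at least a positive constant times $u^2$. Hence every feasible step $x-td$ has $t=O(1/u)$. It increases $r$ and multiplies each $\xi_i$ by $1+O(\epsilon)\in(\frac12,2)$. So $\xi_j$ remains the largest of the $\xi_i$, and the blocking variable is its partner $u-\xi_j$. A step of size $1-\delta$ multiplies that variable by $\delta$.

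This suggests a model that does not involve $T^*$. Its state is $(\bar u,\bar\xi,T)$, initially

$$\bar u=\tfrac12,\qquad\bar\xi_j=2^{-1-j\gamma},\qquad T=\emptyset.$$

We start Algorithm 1 at the same point. For a step of size $1-\delta$, the model takes the index $j$ of the largest $\bar\xi_j$. It switches the membership of $j$ in $T$ if $\delta\bar u<\bar\xi_j$. It then replaces $\bar u$ and $\bar\xi_j$ by the larger and the smaller of $\delta\bar u$ and $\bar\xi_j$, respectively. Thus $\bar u$ is always the largest of the $m+1$ numbers, and a step multiplies one of them by $\delta$.

Let $\Theta=16^K/\epsilon$. Up to sign, the binary logarithm of the ratio of two of these numbers is $i\gamma+\beta$. Here $1\le i\le m$, and $\beta$ is one of the $3^K$ sums $\sum_ke_k\log_2(1-\lambda_k)$ with $e_k\in\{0,\pm1\}$. Let $\gamma$ range over the first $m3^K+1$ positive multiples of a fixed integer larger than $2\log_2\Theta$. For each pair $(i,\beta)$, at most one such $\gamma$ has $|i\gamma+\beta|<\log_2\Theta$. Hence, for some $\gamma$, any two of the numbers differ by a factor of at least $\Theta$ at all times.

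For this $\gamma$, the model visits at most $K+1<2^m$ sets $T$. Choose a set $T^*$ that it does not visit. By induction on $k\le K$, the true coordinates $(u,\xi)$ relative to the model's set $T$ are within a factor $4^k$ of $(\bar u,\bar\xi)$. Indeed, the separation by $\Theta$ gives the hypotheses of the second paragraph. After the step, the two variables of pair $j$ are within a factor $2\cdot4^k$ of $\delta\bar u$ and $\bar\xi_j$, and the new $u$ is their sum.

In particular, (17) exceeds 1 at iteration $K$. The ranges of $\gamma$ and $T^*$ are finite and do not depend on the stepsizes. □

## 7. Concluding remarks

Theorem 5.3 shows that no lower bound of the form $2^{\Omega(n)}$, on instances of size polynomial in $n$, can hold for all predetermined stepsize sequences. The proof gives a global role to the two kinds of steps in [17]. Long steps select faces, while centering steps release the iterates from them.

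The sequence is not meant for computation. Our bound on $\log(1/(1-\lambda_k))$ is exponential in the iteration bound, and we do not know whether much lower precision would suffice. Our proof also uses the rationality of the data and of the starting point.

The exponent $\frac23$ balances the $n^{O(\ell)}$ rounds of SELECT against the recursion depth $O(n/\sqrt\ell)$. It is natural to ask whether it can be lowered to the $\frac12$ of the randomized simplex methods [7,10]. Another question is whether a sequence with a subexponential bound can be given by an explicit deterministic formula.
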